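# A Short Proof of the Regret Bound for Non-Parametric CPT Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Bhore and Ghosh recently analyzed NPCB, an optimistic algorithm for bandits whose arms are scored by *Cumulative Prospect Theory (CPT)*. For a general class $\mathcal F$ of mean rewards, they proved the regret bound

$$\widetilde O\Big(\sqrt{T\,\dim_E(\mathcal F,T^{-2})\,\log N(\mathcal F,T^{-2},\|\cdot\|_\infty)}\Big).$$

Their argument imports the cumulative width bound of Russo and Van Roy. We give a self-contained proof of about one page, with the same algorithm, assumptions and constants. Its core is a coloring of the rounds by a single greedy rule. The only outside results are Hoeffding's lemma and Ville's inequality.

We also shorten the proof of their guarantee for unknown noise CDFs, and remove the density ratio $p_{\max}/p_{\min}$ from that bound.

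## 1 Introduction

A bandit algorithm usually ranks arms by their mean rewards. People often rank them differently, because they give rare gains and losses more weight than their probabilities suggest. CPT [TK92] models this by distorting tail probabilities before integrating them. A learner must then maximize a distorted value while observing undistorted samples.

Gopalan et al. [GPFM17] studied this problem for finitely many arms and for linear rewards. Dey, Bhore and Ghosh [DBG26] extended it to general function classes. Their main theorem bounds CPT regret by the Eluder dimension and the covering number, at the risk-neutral rate of Russo and Van Roy [RVR13].

The proof in [DBG26] reduces regret to a sum of confidence widths and cites [RVR13] for that sum. The cited argument is the most involved part. It has four steps:

1. An arm of large width is dependent on few disjoint subsequences of its past.
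2. Every long sequence contains an arm that is dependent on many disjoint subsequences. This is shown by growing subsequences until the construction gets stuck.
3. The two claims together bound the number of large widths.
4. That bound is solved for the threshold and summed over the sorted widths.

The same scheme appears in lecture notes [FR23] and in recent research [BAC26]. This raises a question:

> *Is there a direct route from the definition of the Eluder dimension to the CPT regret bound?*

We give one. We fix the *number* $k$ of subsequences first and let it determine the threshold. Every round can then be placed by averaging, so no construction gets stuck and no inequality has to be inverted.

### 1.1 Summary of contributions

**A coloring proof of the Eluder bound:** Lemma 1 replaces the four steps above by one greedy rule and one sum. It does not use dependence on disjoint subsequences. Its bound on each sorted error is exactly tight.

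**The main theorem at full strength:** With two short and known estimates, Lemma 1 gives the same explicit inequality as [DBG26] (Theorem 1). We prove both estimates. The weight function may be discontinuous, the noise may have atoms, and $\mathcal F$ need not be convex.

**Unknown noise without the density ratio:** The learned-CDF bound of [DBG26] contains a factor $p_{\max}/p_{\min}$, whose necessity they leave undecided. It comes from converting errors in the reward CDF into errors in the noise CDF. We skip that conversion, which shortens the proof and removes the factor (Theorem 2).

Appendix A records the origin of each ingredient.

## 2 Problem Formulation

We use the model of [DBG26]. There is an arm set $\mathcal A$, a known class $\mathcal F$ of real functions on $\mathcal A$, and an unknown $f^*\in\mathcal F$. In round $t\le T$ the learner picks $a_t$ and observes $r_t=f^*(a_t)+\epsilon_t$. Given the past and $a_t$, the noise has mean zero and CDF $F_{\epsilon_{a_t}}$. We write $\mathbb E_t$ for expectation under this conditioning.

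A candidate $f\in\mathcal F$ assigns to arm $a$ the reward CDF $F_a^f(z)=F_{\epsilon_a}(z-f(a))$. All these laws are supported in $[-M,M]$, so $|r_t|\le M$ and $|f|\le M$. Hoeffding's lemma [Hoe63] says that a centered variable $X$ in an interval of length $2M$ satisfies $\mathbb Ee^{uX}\le e^{u^2M^2/2}$. Hence

$$\mathbb E_t\,e^{u\epsilon_t}\le e^{u^2\eta^2/2}\qquad(u\in\mathbb R)\tag{1}$$

holds with $\eta=M$. Any other $\eta>0$ satisfying (1) may be used below.

Let $\mathsf w:[0,1]\to[0,1]$ be nondecreasing, with $\mathsf w(0)=0$ and $\mathsf w(1)=1$. The CPT value of a boundedly supported law with CDF $G$ is

$$\mathcal V(G)=\int_0^\infty \mathsf w(1-G(z))\,dz-\int_{-\infty}^0\mathsf w(G(z))\,dz .$$

**CPT Regret.** Put $\mathcal V_a(f)=\mathcal V(F_a^f)$, and let $a^*$ maximize $\mathcal V_a(f^*)$. The regret is

$$R(T)=\sum_{t=1}^T\big(\mathcal V_{a^*}(f^*)-\mathcal V_{a_t}(f^*)\big).$$

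## 3 The algorithm (NPCB)

Fix $\delta\in(0,1)$. Let $N=N(\mathcal F,T^{-2},\|\cdot\|_\infty)<\infty$ be the sup-norm covering number, and write

$$\|g\|_t^2=\sum_{j<t}g(a_j)^2,\qquad L_t(f)=\sum_{j<t}(r_j-f(a_j))^2 .$$

The confidence radius of [DBG26] is

$$\beta_t=8\eta^2\log\frac N\delta+\frac{2t}{T^2}\Big(16M+\sqrt{8\eta^2\log(4t^2/\delta)}\Big).$$

> **Algorithm 1 (NPCB [DBG26]).** The noise CDFs are known. For $t=1,\dots,T$:
>
> 1. Fit $\hat f_t\in\arg\min_{f\in\mathcal F}L_t(f)$.
> 2. Form $\mathcal C_t=\{f\in\mathcal F:\|f-\hat f_t\|_t^2\le\beta_t\}$.
> 3. Play $a_t\in\arg\max_{a}\sup_{f\in\mathcal C_t}\mathcal V_a(f)$.

As in [DBG26], $\hat f_t$ and $a_t$ are assumed to exist. The supremum over $f$ need not be attained.

## 4 Main Results

**Complexity Measure:** One definition serves both theorems. Let $\Theta$ be a class of models, and let $d_a(\theta,\theta')\ge0$ measure the discrepancy of two models at arm $a$. For $\Theta=\mathcal F$, take $d_a(f,f')=|f(a)-f'(a)|$.

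**Definition (Eluder dimension [RVR13]).** Arms $a_1,\dots,a_n$ form an *$\varepsilon$-eluder sequence* if each $i\le n$ has a witness pair $\theta,\theta'\in\Theta$ with

$$\sum_{j<i}d_{a_j}(\theta,\theta')^2\le\varepsilon^2\qquad\text{and}\qquad d_{a_i}(\theta,\theta')>\varepsilon .$$

The dimension $\dim_E(\Theta,\alpha)$ is the supremum of the lengths of such sequences over all $\varepsilon\ge\alpha$.

### 4.1 Regret for NPCB

**Theorem 1 (General regret bound, [DBG26, Section 4.1]).** *Let $D=\min\{\dim_E(\mathcal F,T^{-2}),T\}$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$R(T)\le\frac2T+4MD+8\sqrt{\beta_TDT}.\tag{2}$$

*In particular, for fixed $M$ and $\eta$,*

$$R(T)\le \frac2T+O\Big(\sqrt{T\dim_E(\mathcal F,T^{-2})}\,\sqrt{1+\log N+\log(1/\delta)}\Big).$$

**Remark (Comparison with the original statement).** Inequality (2) is the explicit bound obtained in [DBG26, Appendix C]. Their theorem abbreviates it with $\widetilde O$.

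*Proof Strategy:* By optimism, the regret of round $t$ is at most twice the error of a plausible model $f_t$ at $a_t$. The squared errors of $f_t$ on earlier rounds sum to at most $b=4\beta_T$. Color the rounds with $k$ colors, giving round $t$ the color on which $f_t$ has erred least so far. Within one color, the rounds with error above $\sqrt{b/k}$ form an eluder sequence. So, down to the scale $T^{-2}$, the sorted errors are bounded in blocks of $D$ by $2M,\sqrt b,\sqrt{b/2},\sqrt{b/3},\dots$. Summing gives (2). Appendices B and C contain the full proof.

### 4.2 Extension: Unknown Noise CDFs (NPCB-Learned)

Now the true family of noise CDFs, $F$, is only known to lie in a class $\mathcal H$. At every arm $a$, each $h\in\mathcal H$ has a mean-zero density $p_h(\cdot\mid a)$ supported on $[-s,s]$, with $0<p_{\min}\le p_h\le p_{\max}$ there. The class $\mathcal F$ is uniformly bounded.

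A pair $(f,h)$ has reward density $q_{f,h}(r\mid a)=p_h(r-f(a)\mid a)$ and reward CDF $G_{f,h}(\cdot\mid a)$. Let $\mathcal G$ be the class of these CDFs, and set

$$d_a(G,G')=\sup_z|G(z\mid a)-G'(z\mid a)|,\qquad D_{\mathcal G}=\min\{\dim_E(\mathcal G,1/T),T\}.$$

An *upper cover* is a set of measurable functions $\bar q\ge 0$, each with $\int\bar q(r\mid a)\,dr\le1+1/T$ for all $a$, such that every $q_{f,h}$ lies pointwise below one of them. Assume that the smallest upper cover has finite size $N_{\rm opt}$. For $\delta_0\in(0,1)$, define

$$\beta^{\mathcal H}=1+\log\frac{2N_{\rm opt}}{\delta_0},\qquad \ell_t(f,h)=\sum_{j<t}\log q_{f,h}(r_j\mid a_j),$$

$$\mathcal M_t=\Big\{(f,h):\ \ell_t(f,h)\ge\sup_{\mathcal F\times\mathcal H}\ell_t-\beta^{\mathcal H}\Big\}.$$

Given mean confidence sets $\mathcal C_t\subseteq\mathcal F$, NPCB-Learned [DBG26] plays an arm maximizing

$$\sup\{\mathcal V(G_{f,h}(\cdot\mid a)):(f,h)\in\mathcal M_t,\ f\in\mathcal C_t\}.$$

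Let $w_{\mathcal C_t}(a)=\sup_{f,f'\in\mathcal C_t}|f(a)-f'(a)|$.

**Theorem 2 (Learned-CDF regret).** *Assume that, with probability at least $1-\delta$, all of $\mathcal C_1,\dots,\mathcal C_T$ contain $f^*$. Then, with probability at least $1-\delta-\delta_0$,*

$$R(T)\le2\sum_{t=1}^Tw_{\mathcal C_t}(a_t)+\frac2{p_{\min}}\Big(1+D_{\mathcal G}+7\sqrt{D_{\mathcal G}\beta^{\mathcal H}T}\Big).$$

**Remark (The density ratio).** In [DBG26, Section 4.2], the first sum has coefficient $C(1+p_{\max}/p_{\min})$, and the second term agrees with ours up to a numerical constant. Theorem 2 therefore implies their result. Its proof, in Appendix D, does not use $p_{\max}$.

## 5 Conclusion

Both general regret theorems of [DBG26] follow from a greedy coloring, a shift inequality for CPT values, and Ville's inequality. The coloring lemma makes no reference to CPT, so it also shortens the risk-neutral analysis. We have not revisited the kernel-specific algorithms of [DBG26]. It remains to determine whether the factor $1/p_{\min}$ in Theorem 2 is needed for discontinuous weights.

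## References

- **[BAC26]** A. Ben Yahmed, M. Abeille and C. Calauzènes. On the complexity of preference-based bandits. arXiv:2609.39351.
- **[DBG26]** D. Dey, S. Bhore and A. Ghosh. Risk-sensitive non-parametric and kernel bandits. arXiv:2611.06489.
- **[FR23]** D. J. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.
- **[GPFM17]** A. Gopalan, Prashanth L. A., M. Fu and S. Marcus. Weighted bandits or: How bandits learn distorted values that are not expected. AAAI, 2017. Extended version: arXiv:1611.10283.
- **[Hoe63]** W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
- **[LCSJ22]** Q. Liu, A. Chung, C. Szepesvári and C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
- **[Lov66]** L. Lovász. On decomposition of graphs. *Studia Sci. Math. Hungar.* 1, 1966.
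- **[LRS15]** T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.
- **[Pac24]** A. Pacchiano. Second order bounds for contextual bandits with function approximation. arXiv:2409.16197.
- **[RVR13]** D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- **[TK92]** A. Tversky and D. Kahneman. Advances in prospect theory: Cumulative representation of uncertainty. *J. Risk Uncertain.* 5, 1992.
- **[Vil39]** J. Ville. *Étude critique de la notion de collectif.* Gauthier-Villars, 1939.
- **[WSY20]** R. Wang, R. Salakhutdinov and L. F. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. NeurIPS, 2020.
- **[Zha06]** T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.* 34, 2006.

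## Appendix A. Other Related Works

Lemma 1 is a form of [RVR13, Proposition 3 and Lemma 2], and the idea of splitting rounds into eluder sequences comes from that paper. Its two-claim proof is adapted in [LCSJ22], [FR23] and [BAC26]. Like [FR23], we measure errors from the true model. Related partitions appear in [WSY20] and [Pac24], and [DBG26, Appendix H] asserts one without constructing it.

Our change is to fix $k$ first and color every round by least weight. The rule itself is familiar from graph decomposition (compare [Lov66]). We have not seen it used for the Eluder bound, although so short an argument may be known informally.

The other estimates for Theorem 1 are not new. Lemma 2 is the translation bound of [GPFM17], proved by the change of variables in [DBG26]. Lemma 3 uses the supermartingale of [RVR13, DBG26]. We write it in the offset form of [LRS15], so that only one quantity has to be discretized.

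For Theorem 2, Lemma 4 follows the classical likelihood-ratio method (see [Zha06, LCSJ22]), with the same two exponents as [DBG26]. We avoid their normalization of the cover and their Hellinger triangle inequality. Lemma 5 extends their CDF comparison from laws with a common support to laws with translated supports.

## Appendix B. Technical Details for Section 4

### B.1 Summing the errors

**Lemma 1 (Coloring lemma).** *Let $\alpha>0$ and $D=\min\{\dim_E(\Theta,\alpha),T\}$. Take any arms $a_1,\dots,a_T$ and models $\theta^*,\theta_1,\dots,\theta_T\in\Theta$. Suppose that, for every $t$,*

$$\sum_{j<t}d_{a_j}(\theta_t,\theta^*)^2\le b\qquad\text{and}\qquad e_t:=d_{a_t}(\theta_t,\theta^*)\le c .$$

*Then $\sum_{t=1}^Te_t\le T\alpha+cD+2\sqrt{bDT}$.*

### B.2 Stability of the CPT value

**Lemma 2 (Shift inequality).** *Let $G,G'$ be CDFs of boundedly supported laws, and let $\Delta\ge0$. If $G(z)\ge G'(z-\Delta)$ for all $z$, then $\mathcal V(G)\le\mathcal V(G')+2\Delta$.*

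### B.3 Confidence sets

**Lemma 3 (Least squares).** *With probability at least $1-\delta$, the sets of Algorithm 1 satisfy $f^*\in\mathcal C_t$ for all $t\le T$.*

Ville's inequality [Vil39] says that a nonnegative supermartingale started at $1$ ever reaches $x>0$ with probability at most $1/x$. We use it as follows. Consider $n$ sequences $(X_j)$, where $X_j$ is determined by the first $j$ rounds and $\mathbb E_je^{X_j}\le1$. Apply the inequality to each process $\exp(\sum_{j<t}X_j)$ and take a union bound. With probability at least $1-\delta$,

$$\sum_{j<t}X_j\le\log(n/\delta)\quad\text{for all $t$ and all $n$ sequences.}\tag{3}$$

## Appendix C. Proofs for Section 4.1

### C.1 Proof of Lemma 1 (Coloring lemma)

Fix an integer $k\ge1$ and put $\varepsilon_k=\max\{\alpha,\sqrt{b/k}\}$. Color the rounds $1,\dots,T$ in order with $k$ colors, by this rule:

> *Give round $t$ a color that contributes least to $\sum_{j<t}d_{a_j}(\theta_t,\theta^*)^2$.*

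That contribution is at most $b/k\le\varepsilon_k^2$. Hence, within one color, the arms of the rounds with $e_t>\varepsilon_k$ form an $\varepsilon_k$-eluder sequence, with witnesses $(\theta_t,\theta^*)$. Each color has at most $D$ such rounds, so

$$\#\{t:e_t>\varepsilon_k\}\le kD\qquad\text{for every }k\ge1.\tag{4}$$

If $D=0$, letting $k\to\infty$ gives $e_t\le\alpha$ for all $t$, as required. Otherwise, sort the errors in decreasing order and cut the list into blocks $0,1,2,\dots$ of length $D$, the last possibly shorter. Entries of block $0$ are at most $c$. By (4), entries of block $k\ge1$ are at most $\varepsilon_k\le\alpha+\sqrt{b/k}$. Therefore

$$\sum_te_t\le T\alpha+cD+D\sum_{1\le k\le T/D}\sqrt{b/k}\le T\alpha+cD+2\sqrt{bDT}.\qquad\square$$

### C.2 Proof of Lemma 2 (Shift inequality)

Since $\mathsf w$ is nondecreasing, replacing $G(z)$ by $G'(z-\Delta)$ cannot decrease the value. After a change of variables,

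$$\mathcal V(G)\le\int_{-\Delta}^\infty\mathsf w(1-G')-\int_{-\infty}^{-\Delta}\mathsf w(G')=\mathcal V(G')+\int_{-\Delta}^0\big[\mathsf w(1-G')+\mathsf w(G')\big].$$

The last integrand is at most $2$. $\square$

### C.3 Proof of Lemma 3 (Least squares)

For $f:\mathcal A\to[-M,M]$, put $g_j=f(a_j)-f^*(a_j)$ and

$$Z_t(f)=\sum_{j<t}(4\epsilon_jg_j-g_j^2)=\|f-f^*\|_t^2+2\big(L_t(f^*)-L_t(f)\big).$$

For fixed $f$, (1) gives $\mathbb E_j\exp\{(4\epsilon_jg_j-g_j^2)/(8\eta^2)\}\le1$. Take a $T^{-2}$-cover of $\mathcal F$ of size $N$, clipped to $[-M,M]$ if necessary. By (3), with probability at least $1-\delta$, we have $Z_t\le8\eta^2\log(N/\delta)$ on this cover for all $t$.

The derivative of the $j$th summand with respect to $f(a_j)$ is $4r_j-2f^*(a_j)-2f(a_j)$, which lies in $[-8M,8M]$. So $Z_t$ is $8Mt$-Lipschitz in the sup norm. Since $L_t(\hat f_t)\le L_t(f^*)$,

$$\|\hat f_t-f^*\|_t^2\le Z_t(\hat f_t)\le8\eta^2\log(N/\delta)+8Mt/T^2\le\beta_t.\qquad\square$$

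### C.4 Proof of Theorem 1 (General regret bound)

On the event of Lemma 3, the choice of $a_t$ gives $\mathcal V_{a^*}(f^*)\le\sup_{f\in\mathcal C_t}\mathcal V_{a_t}(f)$. The CDF $F_a^f$ is a translate of $F_a^{f^*}$, so Lemma 2 applies with $\Delta=|f(a)-f^*(a)|$. Thus

$$R(T)\le2\sup_{f_1\in\mathcal C_1,\dots,f_T\in\mathcal C_T}\ \sum_{t=1}^T|f_t(a_t)-f^*(a_t)|.$$

Both $f_t$ and $f^*$ lie in the ball $\mathcal C_t$, so $\|f_t-f^*\|_t^2\le4\beta_T$. Lemma 1 with $\alpha=T^{-2}$, $b=4\beta_T$ and $c=2M$ gives (2). The second bound follows from $D\le\sqrt{DT}$ and $\beta_T=O(1+\log(N/\delta))$. $\square$

**Remark (Tightness of the coloring).** Take $D$ arms, $\Theta=[0,c]^D$, $\theta^*=0$ and $T=mD$, with $\alpha<c$ and $m\alpha^2\le b\le c^2$. The dimension is $D$: the $D$ distinct arms form an $\alpha$-eluder sequence, and no eluder sequence repeats an arm. Pull the arms cyclically and let $\theta_t$ vanish off $a_t$. Set $\theta_t(a_t)=c$ on a first visit, and $\theta_t(a_t)=\sqrt{b/k}$ after $k\ge1$ earlier visits. The hypotheses of Lemma 1 hold, and every sorted error equals its block bound.

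## Appendix D. Learning the noise online

Write $q^*=q_{f^*,F}$ and $G^*=G_{f^*,F}$.

**Lemma 4 (Likelihood set).** *With probability at least $1-\delta_0$, for all $t\le T$ the set $\mathcal M_t$ contains $(f^*,F)$, and each $(f,h)\in\mathcal M_t$ satisfies*

$$\sum_{j<t}d_{a_j}(G_{f,h},G^*)^2\le12\beta^{\mathcal H}.$$

*Proof.* For each member $\bar q$ of a smallest upper cover, let

$$Y_j=\log\frac{\bar q(r_j\mid a_j)}{q^*(r_j\mid a_j)},\qquad H_j^2=\int\big(\sqrt{\bar q}-\sqrt{q^*}\big)^2 .$$

Here and below, integrals are over the reward at arm $a_j$. We have $\mathbb E_je^{Y_j}\le\int\bar q\le e^{1/T}$, and

$$\mathbb E_je^{Y_j/2}=\int\sqrt{\bar qq^*}\le1+\frac{1/T-H_j^2}2\le e^{(1/T-H_j^2)/2}.$$

Apply (3), at level $\delta_0$, to the $2N_{\rm opt}$ sequences $Y_j-1/T$ and $(Y_j+H_j^2-1/T)/2$. For all $t\le T$ and all $\bar q$, this gives

$$\sum_{j<t}Y_j\le\beta^{\mathcal H},\qquad\sum_{j<t}(Y_j+H_j^2)\le2\beta^{\mathcal H}.$$

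Given $q=q_{f,h}$, choose $\bar q\ge q$. Then $\ell_t(f,h)-\ell_t(f^*,F)\le\sum_{j<t}Y_j$, so the first inequality puts $(f^*,F)$ in $\mathcal M_t$. If $(f,h)\in\mathcal M_t$, then $\sum_{j<t}Y_j\ge-\beta^{\mathcal H}$, so the second gives $\sum_{j<t}H_j^2\le3\beta^{\mathcal H}$.

Finally, wherever $q>q^*$ we have $q-q^*\le2\sqrt q\,(\sqrt{\bar q}-\sqrt{q^*})$. By Cauchy–Schwarz,

$$d_{a_j}(G_{f,h},G^*)\le\int(q-q^*)_+\le2H_j .$$

Squaring and summing proves the claim. $\square$

**Lemma 5 (Direct comparison of reward laws).** *For every $(f,h)$ and every arm $a$,*

$$\mathcal V(G_{f,h}(\cdot\mid a))-\mathcal V(G^*(\cdot\mid a))\le2|f(a)-f^*(a)|+\frac2{p_{\min}}d_a(G_{f,h},G^*).$$

*Proof.* Suppress $a$ in the CDFs and write $G=G_{f,h}$. Put $u=|f(a)-f^*(a)|$, $\xi=d_a(G,G^*)$ and $\Delta=u+\xi/p_{\min}$. By Lemma 2, it suffices to show that $G(z)\ge G^*(z-\Delta)$ for all $z$.

If $z\ge f(a)+s$, the left side is $1$. If $z-\Delta\le f^*(a)-s$, the right side is $0$. Otherwise the interval $[z-\Delta,z-u]$ lies in the true support $[f^*(a)-s,f^*(a)+s]$. Its length is $\xi/p_{\min}$, so it has mass at least $\xi$ under $G^*$. Hence

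$$G^*(z-\Delta)\le G^*(z)-\xi\le G(z).\qquad\square$$

*Proof of Theorem 2.* With probability at least $1-\delta-\delta_0$, the conclusions of Lemma 4 hold and $f^*\in\mathcal C_t$ for all $t$. The true pair is then feasible in every round. Optimism and Lemma 5 give

$$R(T)\le2\sum_{t=1}^Tw_{\mathcal C_t}(a_t)+\frac2{p_{\min}}\ \sup_{(f_t,h_t)\in\mathcal M_t,\ t\le T}\ \sum_{t=1}^Td_{a_t}(G_{f_t,h_t},G^*).$$

Apply Lemma 1 with $\Theta=\mathcal G$, $\alpha=1/T$, $b=12\beta^{\mathcal H}$ and $c=1$, and use $2\sqrt{12}<7$. $\square$
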